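\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Sharp Threshold for the Accuracy of Critical Points in Joint Laplacian Stratified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
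\maketitle

\begin{abstract}
\noindent
Laplacian regularized stratified models fit one parameter vector per stratum and use a graph to share data among strata. Cheng, Zhang, Agrawal and Boyd proposed to learn the graph and the parameters together, through a nonconvex objective with a log-determinant regularizer. Their algorithm is only guaranteed to approach critical points. We determine when all critical points are accurate, for the version of the objective with an $\ell_1$ edge penalty. The answer depends on one combination of the hyperparameters, the coupling $a$. Suppose that the local losses are independent and strongly convex with sub-Gaussian errors, and that the weight of the log-determinant is a large constant times the noise level. If $a<1$, then with high probability, at \emph{every} critical point and in \emph{every} stratum, one step of neighbor averaging attains the best bias--variance bound for pooling strata, up to a constant factor and a remainder. For least squares with $K$ strata in dimension $n$, the remainder is of order $\sqrt{\log(Kn)/n}$ times the noise level of the poorest stratum. The true parameters are arbitrary. If $a>1$, the statement fails even for local minima and Gaussian means. The positive result does not come from convexity: global minimization is NP-hard for every rational $a\in(0,1)$. Finally, for Gaussian least squares with suitably tuned large coupling, global minimizers satisfy an oracle inequality for the total prediction error, even with singular designs.
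\end{abstract}

\section{Introduction}

\paragraph{Stratified models.}
The data are divided into $K\ge2$ strata. Stratum $k$ has a parameter $\theta_k\in\reals^n$ and a convex local objective $f_k$, which includes any local regularizer. Given a graph on the strata, a Laplacian regularized stratified model (LRSM) \cite{TBB21} minimizes
\[
\sum_kf_k(\theta_k)+\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2
\]
over $\Theta=[\theta_1\cdots\theta_K]$. By a graph we mean a symmetric nonnegative matrix $W$ with zero diagonal. Its degrees are $d_k=\sum_jW_{kj}$ and its Laplacian is $\G(W)=\diag(d)-W$.

\paragraph{Joint Laplacian stratified models.}
A good graph is rarely known, so Cheng, Zhang, Agrawal and Boyd \cite{CZAB23} make $W$ a variable. We study their objective with an $\ell_1$ edge penalty and no prior graph ($\eta=1$ in their notation). To allow for unequal sample sizes, we give stratum $k$ a size $m_k>0$, put $M=\diag(m)$, and write
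\begin{equation}\label{eq:F}
\begin{split}
F(\Theta,W)={}&\sum_kf_k(\theta_k)+\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2\\
&-\frac\lambda2\log\det\bigl(\mu M+\G(W)\bigr)+\frac{\lambda}{2(\mu+a)}\sum_k\frac{d_k}{m_k},
\end{split}
\end{equation}
where $\lambda,\mu,a>0$. For $M=I$ the second line is $-\lambda_1\log\det(\mu I+\G(W))+\lambda_2\|W\|_1$, exactly as in \cite{CZAB23}, with
\[
\lambda=2\lambda_1,\qquad a=\lambda_1/\lambda_2-\mu .
\]
We call $a$ the \emph{coupling}. A \emph{critical point} is a pair $(\Theta,W)$ in which each block minimizes $F$ given the other. Since $F$ is convex in each block and its nonsmooth part is separable, this is the usual first-order condition.

Under the assumptions of \cite[Theorem 2]{CZAB23}, the limit points of the accelerated proximal gradient method are critical points. That paper gives no bound on the statistical error of a critical point, or of a global minimizer. There is reason for concern. An edge pulls two fitted parameters together, and their closeness then justifies the edge, so a wrong graph can confirm itself. We find the coupling at which this begins to matter.

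\paragraph{The estimate attached to a critical point.}
Write $D_k=d_k/m_k$. We will see that $D_k\le a$ at every critical point. Define
\begin{equation}\label{eq:output}
\bar\theta_k=\frac1{d_k}\sum_jW_{kj}\theta_j\quad(d_k>0),\qquad
\widehat\theta_k=\begin{cases}\bar\theta_k,&D_k\ge a/2,\\ \theta_k,&D_k<a/2.\end{cases}
\end{equation}
A well connected stratum thus reports the average of its neighbors. This step is needed because, at bounded coupling, $\theta_k$ keeps a fixed share of its own noise.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, concerns independent $m_k$-strongly convex losses with sub-Gaussian errors, with $\lambda$ a large enough multiple of the noise level. For $a<1$ it shows that, with high probability, every critical point satisfies
\[
\|\widehat\theta_k-\theta_k^*\|^2\lesssim\min_\pi\Bigl\{\sum_j\pi_j\|\theta_j^*-\theta_k^*\|^2+\lambda\sum_j\frac{\pi_j^2}{m_j}\Bigr\}+\text{remainder}
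\qquad\text{for all }k,
\]
where $\pi$ ranges over probability vectors and the true parameters $\theta_k^*$ are arbitrary. Theorem~\ref{thm:spurious} shows that this fails for every $a>1$. We do not decide the boundary case $a=1$. Theorem~\ref{thm:hard} shows that global minimization is NP-hard even below the threshold. Theorem~\ref{thm:global} shows that, for Gaussian least squares with suitably tuned large coupling, global minimizers remain accurate in total prediction error.

\section{Motivation: Hardness and spurious minima}

One could hope either to compute a global minimizer of \eqref{eq:F}, or to show that any local minimizer will do. The first hope fails even for arbitrarily weak coupling.

\begin{theorem}\label{thm:hard}
Fix rational $a\in(0,1)$ and $\mu>0$, and let $\lambda=1$, $M=I$. Consider losses $f_k(\theta)=\frac{c_k}2\|\theta-y_k\|^2$ with rational vectors $y_k$ and polynomially bounded integers $c_k\ge1$. It is NP-hard to compute $\min F$ to within a prescribed inverse polynomial additive error.
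\end{theorem}

The second hope fails as soon as the coupling exceeds one.

\begin{theorem}\label{thm:spurious}
Fix $a>1$ and $\mu>0$, and let $M=I$. There are $c,\nu_0>0$ and an integer $g$, depending only on $a$ and $\mu$, with the following property. Let $q\ge2$, $\lambda>0$ and $0<\nu\le\nu_0$. There are $K=qg^q$ true parameters, each value being shared by $q$ strata, such that for
\[
f_k(\theta)=\tfrac12\|\theta-y_k\|^2,\qquad y_k\sim\mathcal N\bigl(\theta_k^*,\tfrac{\nu\lambda}nI_n\bigr)\text{ independent},
\]
the following holds with probability tending to one as $n\to\infty$. The objective $F$ has a local minimizer at which no edge joins two strata with the same true parameter, and
\[
\|\theta_k-\theta_k^*\|^2\ge c\lambda,\qquad\|\widehat\theta_k-\theta_k^*\|^2\ge c\lambda\qquad\text{for all }k.
\]
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:spurious}, separate fitting has squared error about $\nu\lambda$, and pooling identical strata has squared error about $\nu\lambda/q$. For small $\nu$, the spurious minimum is worse than using no graph, in every stratum.
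\end{remark}

The proofs are in Appendices~\ref{app:hard} and~\ref{app:spurious}.

\section{Main result}

\subsection{Accuracy of every critical point}

Fix arbitrary $\theta_1^*,\dots,\theta_K^*\in\reals^n$. For $D\ge0$ let
\[
\xi_k(D)=\argmin_\theta\Bigl\{f_k(\theta)+\frac{m_kD}2\|\theta-\theta_k^*\|^2\Bigr\}-\theta_k^* .
\]
This is the error of stratum $k$ when it is shrunk toward its true parameter. In particular, $\xi_k(0)$ is the error of its separate fit.

\begin{assumption}\label{as:convex}
The functions $f_1,\dots,f_K$ are independent, and $f_k$ is closed, proper and $m_k$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that $\E\exp\bigl(m_k\ip u{\xi_k(D)}^2/\sigma^2\bigr)\le2$ for all $k$, all $D\in[0,a]$ and all unit vectors $u$.
\end{assumption}

The losses need not be smooth, and they may differ between strata. The errors need not be centered, since a bias of norm $b/\sqrt{m_k}$ only adds $O(b)$ to $\sigma$. Our benchmark for stratum $k$ is
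\begin{equation}\label{eq:oracle}
\cR_k=\min_{\pi\ge0,\ \ones^T\pi=1}\Bigl\{\sum_j\pi_j\|\theta_j^*-\theta_k^*\|^2+\lambda\sum_j\frac{\pi_j^2}{m_j}\Bigr\}.
\end{equation}
The two terms bound the squared bias and the variance of pooling with weights $\pi$. The weights are chosen separately for each $k$, with knowledge of all true parameters.

\begin{theorem}\label{thm:main}
Let $0<a<1$ and $\mu>0$. There are $c_0,C>0$, depending only on $a$ and $\mu$, such that the following holds under Assumptions~\ref{as:convex} and~\ref{as:noise}. Let $\delta\in(0,1)$, $m_{\min}=\min_km_k$ and $\Lambda=\log\bigl(K(2+\sqrt\lambda/\sigma)/\delta\bigr)$. Outside an event of probability at most $\delta$, if
\begin{equation}\label{eq:level}
m_k\|\xi_k(0)\|^2\le c_0\lambda\qquad\text{for all }k,
\end{equation}
then every critical point $(\Theta,W)$ of $F$ satisfies, for every $k$,
\begin{equation}\label{eq:main}
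\|\widehat\theta_k-\theta_k^*\|^2+\|\theta_k-\theta_k^*-\xi_k(D_k)\|^2
\le C\min\Bigl\{\frac\lambda{m_k},\ \cR_k+\frac{\sigma\sqrt{\lambda\Lambda}}{m_{\min}}\Bigr\}.
\end{equation}
\end{theorem}

The second term on the left describes the fit before averaging. Up to the same error, each stratum behaves as if it were regularized toward its own true parameter.

\begin{proof}[Proof sketch]
Optimality of $W$ says that a shifted effective resistance lies below the squared distance between fitted parameters, with equality on edges. It follows that $\theta_k$ is almost as close to $\bar\theta_k$ as it is to the center of any large group of similar strata. Roughly, $\|\theta_k-\bar\theta_k\|^2\le\|\theta_k-\theta_k^*\|^2+O(\cR_k)$. On the other hand, put $x=\bar\theta_k-\theta_k^*$. Strong convexity gives
\[
\|\theta_k-\bar\theta_k\|^2-\|\theta_k-\theta_k^*\|^2\ge\frac{1-a}{1+a}\|x\|^2-2\ip{\xi_k(D_k)}x .
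\]
The squared norm of the noise has cancelled, and the coefficient of $\|x\|^2$ changes sign at $a=1$. The inner product must be controlled for a graph that depends on the data. For this we show that the leave-one-out errors, over all relevant graphs, form a set whose Gaussian width is only $O(\sqrt{\lambda\log K/m_{\min}})$. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{remark}
The threshold is sharp. The instances of Theorem~\ref{thm:spurious} satisfy both assumptions with $\sigma^2=4\nu\lambda/n$, and they satisfy \eqref{eq:level} with probability tending to one if $\nu<c_0$. The right side of \eqref{eq:main} is then at most $C\lambda/q+o(\lambda)$, and $q$ is arbitrary. So no choice of $c_0,C$ makes Theorem~\ref{thm:main} true for any $a>1$.
\end{remark}

\begin{corollary}\label{cor:ls}
Let $0<a<1$ and $f_k(\theta)=\frac12\|y_k-X_k\theta\|^2$, with fixed designs $X_k^TX_k\succeq m_kI$ and independent $y_k\sim\mathcal N(X_k\theta_k^*,s^2I)$. Suppose $n\ge\log(K/\delta)$ and set $\lambda=5s^2n/c_0$. With probability at least $1-2\delta$, every critical point satisfies
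\[
\|\widehat\theta_k-\theta_k^*\|^2\le C\Bigl(\cR_k+\frac{s^2n}{m_{\min}}\sqrt{\frac{\log(Kn/\delta)}n}\Bigr)\qquad\text{for all }k,
\]
where $C$ depends only on $a$ and $\mu$.
\end{corollary}

\begin{proof}
The vector $\xi_k(D)$ is a centered Gaussian with covariance at most $(s^2/m_k)I$, so we may take $\sigma=2s$. The bound $\mathbf P(\chi_n^2>2n+3t)\le e^{-t}$ gives \eqref{eq:level} with probability at least $1-\delta$.
\end{proof}

For a nonquadratic example, suppose that the law of $f_k(\theta_k^*+\cdot)$ is rotation invariant, as in M-estimation with spherically symmetric features. If $m_k\|\xi_k(0)\|^2\le v$, then each $\xi_k(D)$ has uniform direction and squared norm at most $v/m_k$. Assumption~\ref{as:noise} then holds with $\sigma=O(\sqrt{v/n})$.

\subsection{Graph theory and statistical interpretations}

\paragraph{Pooling similar strata.}
Taking $\pi_j$ proportional to $m_j$ on a ball around $\theta_k^*$ gives
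\[
\cR_k\le r^2+\lambda\Big/\sum\nolimits_{j:\,\|\theta_j^*-\theta_k^*\|\le r}m_j\qquad\text{for all }r\ge0 .
\]
So a data-poor stratum benefits from one data-rich relative just as it does from many poor ones. Strata outside the ball do not enter this bound, however large their parameters are. This addresses the imbalance of scales and sample sizes that motivates \cite{CZAB23}.

\paragraph{Competing with a hand-designed graph.}
Let $W'$ be any graph, $L=\G(W')$ and $T=(M+L)^{-1}M$. The rows of $T$ are probability vectors and $MT$ is symmetric. Using row $k$ in \eqref{eq:oracle}, and then $M-MT\preceq L$, we get
\begin{equation}\label{eq:graph}
\begin{split}
\sum_km_k\cR_k&\le2\Tr\bigl(\Theta^*(M-MT)\Theta^{*T}\bigr)+\lambda\Tr T^2\\
&\le2\sum_{i<j}W'_{ij}\|\theta_i^*-\theta_j^*\|^2+\lambda\Tr T^2 .
\end{split}
\end{equation}
Consider Gaussian means $y_k\sim\mathcal N(\theta_k^*,I_n/m_k)$, with $\lambda$ of order $n$. Up to constants, the last line is the standard bound on the squared bias of the LRSM with graph $W'$, plus its variance. The actual bias of that LRSM can be smaller through cancellation, and we do not claim to match it.

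\paragraph{Hierarchical Gaussian Markov random field.}
In the same mean model, let the rows of $\Theta^*$ be independent $\mathcal N(0,Q^{-1})$ with $Q=\mu_0I+\G(W^*)$ and $\mu_0>0$. This is the prior used in \cite{CZAB23}. For the loss $\sum_km_k\|\widehat\theta_k-\theta_k^*\|^2$, an oracle who knows $Q$ has Bayes risk $\mathsf B=n\Tr M(M+Q)^{-1}$.

Apply \eqref{eq:graph} to the Laplacian $L=Q-\mu_0\ones\ones^T/K$. Since $M-MT=M(M+L)^{-1}L$ and $LQ^{-1}=I-\ones\ones^T/K$, the first trace has expectation $n(\Tr T-1)$. Eigenvalue interlacing gives $\Tr T\le\mathsf B/n+1$. Hence
\[
\E\sum_km_k\cR_k\le2\mathsf B+(\lambda/n)(\mathsf B+n).
\]
For $\lambda$ of order $n$, the expected benchmark is $O(\mathsf B+n)$ for every true graph.

\section{Comparison with existing work}

\paragraph{Joint graph learning.}
Alternating between a graph and a model is common; see \cite{DTFV16,ZBT20,CZAB23}. The guarantees in these papers, where there are any, concern optimization. Wan and Vlaski \cite{WV26} study how the error of an estimated Laplacian propagates through decentralized learning under a Gaussian Markov random field prior. We know of no earlier oracle inequality for all critical points of a joint graph learning objective.

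\paragraph{Log-determinant graph learning.}
For fixed $\Theta$, problem \eqref{eq:F} is a shifted form of the convex Laplacian estimator of \cite{EPO17}. We take its optimality conditions in terms of effective resistances from this literature; see \cite{Pav22}, which also proves consistency for directly observed signals. The $\ell_1$ penalty is known to make this graph denser \cite{YCP20}. Here that effect is useful, because a stratum needs many neighbors to average out noise.

\paragraph{Multi-task learning.}
The closest statistical results are those of Blanchard, Fermanian and Marienwald \cite{BFM24}. They prove per-task oracle inequalities for mean estimation, with estimators designed for that purpose. The gain from high dimension that appears in our remainder is already present in their work, and for means their constants are better than ours. Duan and Wang \cite{DW23} treat general losses when the tasks are close to a common center, a few clusters or a subspace. Kim \cite{Kim26} removes eigenvalue lower bounds in linear regression with related and outlying tasks. Theorem~\ref{thm:main} covers general strongly convex losses and arbitrary parameters at once. It uses no sample splitting and no covariance estimates.

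\paragraph{Nonconvex estimation.}
Loh and Wainwright \cite{LW15} bound the error of all stationary points when the restricted curvature of the loss dominates the nonconvexity of a separable penalty. Our condition also compares a penalty with curvature. However, the penalty obtained by eliminating $W$ is not separable, and Theorem~\ref{thm:hard} shows that the problem stays hard however small the coupling is.

\section{Optimization: Global minimizers at strong coupling}

At large coupling, good solutions still exist. They need neither strong convexity nor the averaging step. In this section $m_k$ is an \emph{upper} bound on curvature, so a stratum may have fewer observations than parameters.

\begin{theorem}\label{thm:global}
There is an absolute constant $C$ with the following property. Let $f_k(\theta)=\frac12\|y_k-X_k\theta\|^2$, with fixed designs $X_k^TX_k\preceq m_kI$ and independent $y_k\sim\mathcal N(X_k\theta_k^*,s^2I)$. Let $\mu=a\ge1$ and $\lambda\ge Cs^2n$. With probability at least $1-\delta$, every $(\Theta,W)$ with $F(\Theta,W)\le\inf F+\lambda$ satisfies
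\[
\sum_k\|X_k(\theta_k-\theta_k^*)\|^2\le C\sum_km_k\cR_k+Cs^2\Bigl(K\log K+\frac{Kn}a+\log\frac1\delta\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:global}. For $a\ge n$ the remainder is logarithmic per stratum, compared with about $\sqrt n$ in Corollary~\ref{cor:ls}. Strong coupling therefore gives a smaller remainder at the global minimum, but by Theorem~\ref{thm:spurious} a local minimizer is no longer enough.

\begin{thebibliography}{LMPV17}
\small
\bibitem[BFM24]{BFM24} G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
\bibitem[BM01]{BM01} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.
\bibitem[CZAB23]{CZAB23} Z. Cheng, J. Zhang, A. Agrawal and S. Boyd. Joint graph learning and model fitting in Laplacian regularized stratified models. arXiv:2305.02573, 2023.
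\bibitem[DTFV16]{DTFV16} X. Dong, D. Thanou, P. Frossard and P. Vandergheynst. Learning Laplacian matrix in smooth graph signal representations. \emph{IEEE Trans. Signal Process.}, 64:6160--6173, 2016.
\bibitem[DW23]{DW23} Y. Duan and K. Wang. Adaptive and robust multi-task learning. \emph{Ann. Statist.}, 51, 2023.
\bibitem[EPO17]{EPO17} H. Egilmez, E. Pavez and A. Ortega. Graph learning from data under Laplacian and structural constraints. \emph{IEEE J. Sel. Top. Signal Process.}, 11:825--841, 2017.
\bibitem[GJS76]{GJS76} M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1:237--267, 1976.
\bibitem[Kim26]{Kim26} S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
\bibitem[LMPV17]{LMPV17} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
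\bibitem[LW15]{LW15} P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16:559--616, 2015.
\bibitem[MP03]{MP03} R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32:816--832, 2003.
\bibitem[Pav22]{Pav22} E. Pavez. Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. In \emph{AISTATS}, 2022.
\bibitem[TBB21]{TBB21} J. Tuck, S. Barratt and S. Boyd. A distributed method for fitting Laplacian regularized stratified models. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[WV26]{WV26} Z. Wan and S. Vlaski. Decentralized multitask learning over learned task graphs. arXiv:2608.26989, 2026.
\bibitem[YCP20]{YCP20} J. Ying, J. V. de M. Cardoso and D. Palomar. Does the $\ell_1$-norm learn a sparse graph under Laplacian constrained graphical models? arXiv:2006.14925, 2020.
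\bibitem[ZBT20]{ZBT20} V. Zantedeschi, A. Bellet and M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. In \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix

\section{Technical details: The optimal graph}

Throughout, $A=\mu+a$ and $e_i$ is the $i$th basis vector. Up to an explicit additive constant, $2F$ equals
\begin{equation}\label{eq:Phi}
\Phi=2\sum_kf_k(\theta_k)+\cP,\qquad
\cP=\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\lambda\Tr\phi\bigl(M^{-1}\G(W)\bigr),
\end{equation}
where $\phi(\ell)=\frac{\mu+\ell}A-1-\log\frac{\mu+\ell}A$. The function $\phi$ is nonnegative and Lipschitz on $[0,\infty)$, with $\phi(a)=\phi'(a)=0$ and $\phi''(\ell)=(\mu+\ell)^{-2}$.

Dividing the parameters by $\sqrt\lambda$ and the objective by $\lambda$ preserves strong convexity constants and replaces $\sigma$ by $\sigma/\sqrt\lambda$. We therefore take $\lambda=1$, except in Appendix~\ref{app:global}. Put
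\[
G=(\mu M+\G(W))^{-1},\qquad H=G-(AM)^{-1},\qquad\Gamma_{ij}=(e_i-e_j)^TH(e_i-e_j).
\]
With one variable for each pair $\{i,j\}$, we have
\begin{equation}\label{eq:grad}
\partial\Phi/\partial W_{ij}=\|\theta_i-\theta_j\|^2-\Gamma_{ij}.
\end{equation}
Let $P_i$ be the vector with entries $P_{ij}=W_{ij}/d_i$, and let $P_i=0$ if $d_i=0$. Define
\[
V(\pi)=\sum_j\frac{\pi_j^2}{m_j},\qquad V_i=V(P_i),\qquad t_i=\mu m_i+d_i,\qquad h_i=\frac1{t_i}-\frac1{Am_i}=\frac{a-D_i}{m_iA(\mu+D_i)} .
\]

\begin{lemma}\label{lem:graph}
Let $a,\mu>0$, let $\Theta$ be arbitrary, and let $W$ minimize $F(\Theta,\cdot)$.
\begin{itemize}
\item[(i)] We have $D_i\le a$, $0\le h_i\le1/(\mu m_i)$ and $d_iV_i\le a$. If $W_{ij}>0$, then $\|\theta_i-\theta_j\|^2\le(1/m_i+1/m_j)/\mu$.
\item[(ii)] For $i\ne j$, $\ h_i+h_j\le\|\theta_i-\theta_j\|^2+2W_{ij}/(\mu^2m_im_j)$.
\item[(iii)] If $D_i\ge a/2$, then $\|\theta_i-\bar\theta_i\|^2+\frac{a^2}{4A^3}V_i\le h_i$.
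\item[(iv)] If $d_i>0$, then $D_i\|\theta_i-\bar\theta_i\|\le a\sqrt{h_i}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $\Gamma_{ij}\le\|\theta_i-\theta_j\|^2$, with equality if $W_{ij}>0$. The bound on edge lengths follows from $H\preceq G\preceq(\mu M)^{-1}$. With $S=\diag(t)^{-1}$ we have $G=S+SWS+SWGWS\succeq S+SWS$. Thus $\Gamma_{ij}\ge h_i+h_j-2W_{ij}/(t_it_j)$, which gives (ii).

Let $d_i>0$ and $\omega=e_i-P_i$. Using equality on the edges at $i$, and the inequality between pairs of its neighbors,
\begin{align*}
\|\theta_i-\bar\theta_i\|^2&=\sum_jP_{ij}\|\theta_i-\theta_j\|^2-\frac12\sum_{j,l}P_{ij}P_{il}\|\theta_j-\theta_l\|^2\\
&\le\sum_jP_{ij}\Gamma_{ij}-\frac12\sum_{j,l}P_{ij}P_{il}\Gamma_{jl}=\omega^TH\omega .
\end{align*}
Now $t_i\omega=G^{-1}e_i-\mu m_iP_i$ and $P_{ii}=0$, so
\[
\omega^TG\omega=\frac1{t_i}+\frac{\mu^2}{(\mu+D_i)^2}P_i^TGP_i\le\frac1{t_i}+\frac{\mu V_i}{(\mu+D_i)^2}.
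\]
Also $\omega^TM^{-1}\omega=1/m_i+V_i$. Therefore
\begin{equation}\label{eq:angle}
\|\theta_i-\bar\theta_i\|^2+\gamma_iV_i\le h_i,\qquad
\gamma_i=\frac1A-\frac\mu{(\mu+D_i)^2}=\frac{D_i^2+\mu(2D_i-a)}{A(\mu+D_i)^2}.
\end{equation}
If $D_i>a$, then $\gamma_i>0>h_i$, which is impossible. Hence $D_i\le a$ for all $i$, and the bounds on $h_i$ follow. Since $W_{ij}\le d_j\le am_j$, we get $d_iV_i=\sum_jP_{ij}W_{ij}/m_j\le a$. This proves (i).

If $D_i\ge a/2$, then $\gamma_i\ge a^2/(4A^3)$, which gives (iii) and hence (iv). If $0<D_i<a/2$, use $-\gamma_i\le m_ih_i$ and $V_i\le a/(m_iD_i)$ in \eqref{eq:angle}. This gives $D_i^2\|\theta_i-\bar\theta_i\|^2\le(D_i^2+aD_i)h_i\le a^2h_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We take $\lambda=1$ and $c_0\le1$. Positive constants $c,C$ depend only on $a$ and $\mu$, and not on $c_0$, which is fixed in Step 4. Put
\[
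\rho=m_{\min}^{-1/2},\qquad\epsilon=\sigma\sqrt\Lambda,\qquad\zeta=\epsilon\rho^2 .
\]
Thus $\zeta$ is the remainder in \eqref{eq:main}.

\paragraph{Step 1: Deterministic bounds.}
Define
\[
\Pi_i(D,x)=\argmin_z\Bigl\{f_i(\theta_i^*+z)+\frac{m_iD}2\|z-x\|^2\Bigr\},
\]
so that $\xi_i(D)=\Pi_i(D,0)$. Comparing objective values shows that $\|\xi_i(D)\|\le\|\xi_i(0)\|$. Let $z=\Pi_i(D,x)$ and $z'=\Pi_i(D',x')$. Strong monotonicity of $\partial f_i$ gives $\|z-z'\|^2\le\ip{D(x-z)-D'(x'-z')}{z-z'}$, and hence
\begin{equation}\label{eq:lip}
(1+D)\|z-z'\|\le D\|x-x'\|+|D-D'|\,\|x'-z'\| .
\end{equation}

Assume \eqref{eq:level} and let $(\Theta,W)$ be a critical point. Write
\[
z_i=\theta_i-\theta_i^*,\qquad x_i=\sum_jP_{ij}(z_j+\theta_j^*-\theta_i^*),\qquad\xi_i=\xi_i(D_i),\qquad r_i=z_i-\xi_i .
\]
If $d_i>0$ then $x_i=\bar\theta_i-\theta_i^*$. Optimality of $\Theta$ gives $z_i=\Pi_i(D_i,x_i)$. Apply \eqref{eq:lip} first with $D=D'=D_i$, and then with $D=0$, $D'=D_i$. With Lemma~\ref{lem:graph}(i) and (iv), this yields
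\begin{equation}\label{eq:apriori}
\|r_i\|\le\frac a{1+a}\|x_i\|,\qquad\|z_i\|\le\sqrt{c_0/m_i}+a\sqrt{h_i}\le C/\sqrt{m_i}.
\end{equation}
Put
\[
U_i=D_i^2V_i=\sum_j\frac{W_{ij}^2}{m_i^2m_j},\qquad\cE_i=\|\widehat\theta_i-\theta_i^*\|^2+\|r_i\|^2+U_i .
\]
We will prove \eqref{eq:main} with $\cE_k$ on the left. By \eqref{eq:apriori} and Lemma~\ref{lem:graph}(i) and (iii),
\begin{equation}\label{eq:trivial}
\cE_i\le C/m_i .
\end{equation}
This is the first bound in \eqref{eq:main}. It implies the second if $\epsilon>1$, so we assume $\epsilon\le1$.

By \eqref{eq:apriori} and Lemma~\ref{lem:graph}(i), there is $C_*=C_*(a,\mu)$ such that every edge satisfies $\|\theta_i^*-\theta_j^*\|\le C_*\rho$. Call a graph \emph{admissible} if it has this property and $D_i\le a$ for all $i$. The set of admissible graphs is deterministic.

\paragraph{Step 2: A noise bound that is uniform over graphs.}
For admissible $W$, let $z^{(k)}(W)$ solve the leave-one-out system
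\[
z^{(k)}_k=0,\qquad z_i^{(k)}=\Pi_i\Bigl(D_i,\sum_jP_{ij}\bigl(z_j^{(k)}+\theta_j^*-\theta_i^*\bigr)\Bigr)\quad(i\ne k).
\]
By \eqref{eq:lip}, the system is a $\frac12$-contraction in the norm $\max_i\|z_i\|$. Its solution is unique and does not depend on $f_k$.

We use the Gaussian width $w(Z)=\E\sup_{z\in Z}\ip gz$, where $g\sim\mathcal N(0,I_n)$, and three standard facts.
\begin{itemize}
\item[(a)] If the increments of one centered Gaussian process are at most those of another in $L^2$, so is its expected supremum (Sudakov--Fernique, \cite[Theorem 7.2.11]{Ver18}).
\item[(b)] If $Z_1,\dots,Z_N$ lie in the ball of radius $R$ about the origin, then $w(\bigcup_iZ_i)\le\max_iw(Z_i)+R\sqrt{2\log N}$. This follows from Gaussian concentration.
\item[(c)] Suppose $\E\exp(\ip u\xi^2/s^2)\le2$ for all unit $u$, and $Z\ni0$ lies in the same ball. Then $\sup_{z\in Z}|\ip\xi z|\le Cs(w(Z)+tR)$ with probability at least $1-2e^{-t^2}$, for an absolute $C$. This is Talagrand's majorizing measure theorem; see \cite[Theorem 4.1]{LMPV17}.
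\end{itemize}

\begin{lemma}\label{lem:noise}
Outside an event of probability at most $\delta$, condition \eqref{eq:level} implies
\[
|\ip{\xi_k(D)}{z_j^{(k)}(W)}|\le C\zeta,\qquad|\ip{\xi_k(D)}{\theta_j^*-\theta_l^*}|\le C\epsilon\rho\|\theta_j^*-\theta_l^*\|
\]
for all $j,k,l$, all $D\in[0,a]$ and all admissible $W$.
\end{lemma}

\begin{proof}
Fix $k$ and condition on $(f_i)_{i\ne k}$. We may assume that $\|\xi_i(0)\|\le\rho$ for $i\ne k$, since otherwise \eqref{eq:level} fails. Let $Z$ be the set of all vectors $z_j^{(k)}(W)$, over all $j$ and all admissible $W$. Let $\Delta$ be the set of differences $\theta_j^*-\theta_i^*$ of norm at most $C_*\rho$, and let $X$ be the convex hull of $Z+\Delta$. All three sets contain $0$, and
\[
Z\subset\{0\}\cup\bigcup_{i\ne k}Z_i,\qquad Z_i=\Pi_i([0,a]\times X).
\]
We have $\|\Pi_i(D,x)\|\le\rho+\|x\|/2$. Taking the largest norm in the leave-one-out system shows that $Z$ lies in the ball of radius $(2+C_*)\rho$. So $X$ and all $Z_i$ lie in a ball of radius $C\rho$. On $[0,a]\times X$, inequality \eqref{eq:lip} gives
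\[
\|\Pi_i(D,x)-\Pi_i(D',x')\|^2\le\tfrac12\|x-x'\|^2+C^2\rho^2|D-D'|^2 .
\]
Compare with the process $\ip gx/\sqrt2+C\rho g_0D$, where $g_0$ is an independent standard Gaussian. By (a), $w(Z_i)\le w(X)/\sqrt2+C\rho$. Moreover $w(X)=w(Z)+w(\Delta)$, and $w(\Delta)\le C\rho\sqrt{\log K}$ by (b). A second use of (b) gives
\[
w(Z)\le w(Z)/\sqrt2+C\rho\sqrt{\log K}.
\]
Since $Z$ is bounded, its width is finite, and so $w(Z)\le C\rho\sqrt{\log K}$.

The vector $\xi_k(D)$ is independent of $Z$. Apply (c), with $s=\sigma\rho$ and $t=C\sqrt\Lambda$, to $Z$ and to each set $\{0,\theta_j^*-\theta_l^*\}$. Take a union bound over $j,k,l$ and over a grid in $[0,a]$ of mesh at most $\sigma$ with at most $2+1/\sigma$ points. This proves both claims on the grid. They extend to all $D$ because $\|\xi_k(D)-\xi_k(D')\|\le\rho|D-D'|$, by \eqref{eq:lip} and \eqref{eq:level}.
\end{proof}

We now work on this event. The rest of the proof is deterministic and applies to every critical point.

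\paragraph{Step 3: The effect of a stratum's noise on the others.}
Fix $k$ and let $v_j=\|z_j-z_j^{(k)}(W)\|$. Then $v_k=\|z_k\|$, and \eqref{eq:lip} gives $v_i\le m_i^{-1}\sum_jW_{ij}v_j$ for $i\ne k$. The matrix $M^{-1}W$ is nonnegative, has row sums at most $a$, and is self-adjoint for the inner product $\sum_im_iu_iu_i'$. Its norm for that inner product is therefore at most $a$. Separating the term $j=k$ gives
\[
(1-a)\Bigl(\sum_{i\ne k}m_iv_i^2\Bigr)^{1/2}\le\|z_k\|\Bigl(\sum_i\frac{W_{ik}^2}{m_i}\Bigr)^{1/2}=m_k\|z_k\|\sqrt{U_k}.
\]
By \eqref{eq:level} and \eqref{eq:apriori}, $m_k\|\xi_k\|\|z_k\|\le C\sqrt{c_0}$. Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality now show that every probability vector $\pi$ with $\pi_k=0$ satisfies
\begin{equation}\label{eq:echo}
\sum_j\pi_j|\ip{\xi_k}{z_j}|\le C\zeta+\|\xi_k\|\sum_j\pi_jv_j\le C\zeta+C\sqrt{c_0}\sqrt{U_kV(\pi)} .
\end{equation}

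\paragraph{Step 4: Cancelling the noise.}
We claim that, if $c_0$ is small enough,
\begin{equation}\label{eq:excess}
h_i-\|z_i\|^2\ge c\,\cE_i-C\zeta\qquad\text{for all }i .
\end{equation}
Suppose first that $D_i<a/2$. Then $h_i\ge a/(2A^2m_i)$, so \eqref{eq:apriori} gives $\|z_i\|\le(a+C\sqrt{c_0})\sqrt{h_i}$. Since $a<1$, for small $c_0$ we get $h_i-\|z_i\|^2\ge c/m_i$. Now use \eqref{eq:trivial}.

Suppose next that $D_i\ge a/2$. Then $\widehat\theta_i-\theta_i^*=x_i$ and $\theta_i-\bar\theta_i=z_i-x_i$. By Lemma~\ref{lem:graph}(iii) and \eqref{eq:apriori},
\begin{align*}
h_i-\|z_i\|^2&\ge\|x_i\|^2-2\ip{r_i}{x_i}-2\ip{\xi_i}{x_i}+\frac{a^2}{4A^3}V_i\\
&\ge\frac{1-a}{1+a}\|x_i\|^2-2\ip{\xi_i}{x_i}+\frac{a^2}{4A^3}V_i .
\end{align*}
Apply \eqref{eq:echo} at stratum $i$ with $\pi=P_i$, and apply the second bound of Lemma~\ref{lem:noise} to the edges at $i$. Since $U_i\le V_i$, we obtain $|\ip{\xi_i}{x_i}|\le C\zeta+C\sqrt{c_0}V_i$. For small $c_0$, the last term is absorbed by half of $a^2V_i/(4A^3)$. As $\cE_i\le2\|x_i\|^2+V_i$, this proves \eqref{eq:excess}.

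\paragraph{Step 5: Comparison with the oracle.}
Fix $k$ and let $\pi$ attain $\cR_k$. If $\pi_k\ge1/2$, then $\cR_k\ge1/(4m_k)$ and \eqref{eq:trivial} suffices. Otherwise condition $\pi$ on $j\ne k$, which increases its value in \eqref{eq:oracle} by a factor of at most $4$. We may thus assume that
\[
\pi_k=0,\qquad\sum_j\pi_j\|b_j\|^2+V(\pi)\le4\cR_k,\qquad\text{where }b_j=\theta_j^*-\theta_k^* .
\]
Put $R=\cR_k+\zeta$, $u_j=b_j+z_j=\theta_j-\theta_k^*$, $\bar u=\sum_j\pi_ju_j$ and $q_j=h_j-\|u_j\|^2$. Since $\epsilon\le1$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:cross}
|\ip{\xi_i}{b_j}|\le C(\|b_j\|^2+\zeta)\qquad\text{for all }i,j .
\end{equation}
Expand $\|u_j\|^2=\|z_j\|^2+\|b_j\|^2+2\ip{b_j}{\xi_j}+2\ip{b_j}{r_j}$. By \eqref{eq:excess}, \eqref{eq:cross}, $\|r_j\|^2\le\cE_j$ and Young's inequality,
\begin{equation}\label{eq:q}
q_j\ge c\,\cE_j-C(\|b_j\|^2+\zeta),\qquad\text{so that}\qquad\sum_j\pi_jq_j\ge-CR .
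\end{equation}
In this notation, Lemma~\ref{lem:graph}(ii) reads
\begin{equation}\label{eq:pair}
q_i+q_j\le-2\ip{u_i}{u_j}+\frac{2W_{ij}}{\mu^2m_im_j}+2h_i\ones\{i=j\},
\end{equation}
where the case $i=j$ is an identity. Average \eqref{eq:pair} with weights $\pi_i\pi_j$, and use
\[
\sum_{i,j}W_{ij}\frac{\pi_i\pi_j}{m_im_j}\le\sum_id_i\frac{\pi_i^2}{m_i^2}\le aV(\pi),\qquad\sum_i\pi_i^2h_i\le\frac{V(\pi)}\mu .
\]
Together with \eqref{eq:q}, this gives $\|\bar u\|^2\le CR$.

Finally, take $i=k$ in \eqref{eq:pair} and average over $j$ with weights $\pi_j$. Since $b_k=0$ and $u_k=\xi_k+r_k$, inequalities \eqref{eq:q}, \eqref{eq:echo} and \eqref{eq:cross} give
\begin{align*}
c\,\cE_k&\le CR+2|\ip{\xi_k}{\bar u}|+2\|r_k\|\|\bar u\|+2\mu^{-2}\sqrt{U_kV(\pi)}\\
&\le CR+C\sqrt{\cE_kR}.
\end{align*}
Hence $\cE_k\le CR$, which is the second bound in \eqref{eq:main}.\qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

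We reduce from unweighted maximum cut, which is NP-hard \cite{GJS76}, and work with $\Phi$ from \eqref{eq:Phi}. Let the input graph have $N$ vertices and edge set $E$, and put $x=a/(1+a)<1/2$.

Pad the rows of the signed incidence matrix with private coordinates. This gives integer vectors $u_i$ with $\|u_i\|^2=N$ and $\ip{u_i}{u_j}=-\ones\{ij\in E\}$ for $i\ne j$. On further disjoint sets of coordinates, choose rational vectors $v_i$ with $\|v_i\|^2=(1-2x)N$. This is possible because the fixed number $1-2x$ is a sum of four rational squares.

For each $i$, create one \emph{free} stratum with $c_k=1$ and $y_k=\varepsilon v_i$. Also create two \emph{anchors}, at $\varepsilon(v_i+u_i)$ and $\varepsilon(v_i-u_i)$. An anchor consists of $g$ strata with $c_k=B$ and with $y_k$ at its location. We choose $1/\varepsilon$, then $g$, then $B$ as sufficiently large polynomials in $N$.

\paragraph{Step 1: Pinning the anchors.}
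At a minimizer, Lemma~\ref{lem:graph} shows that each anchor stratum satisfies $B\|\theta_k-y_k\|\le a/\sqrt\mu$, and that all degrees and edge lengths are bounded. Requiring $\theta_k=y_k$ on the anchors therefore changes the minimum by $O(K/B)$.

\paragraph{Step 2: Merging the copies.}
By convexity in $W$, we may now assume that $W$ is invariant under permutations within each anchor. Form the quotient graph in which each anchor is one node of size $m=g$. The spectrum of $\G(W)$ consists of that of $M^{-1}\G$ for the quotient, and one eigenvalue $gw+D$ of multiplicity $g-1$ for each anchor. Here $w$ is the weight within the anchor and $D$ is its quotient degree divided by $g$.

These extra eigenvalues contribute a nonnegative amount to $\Phi$. If $D\le a$, a suitable $w\ge0$ makes their contribution zero. By Lemma~\ref{lem:graph}(i), $D\le a$ at the optimum of the quotient problem. So the two problems have the same minimum.

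\paragraph{Step 3: Removing the anchors.}
At the quotient optimum, free strata have degree at most $a$. For large $g$ no edge joins two anchors, since its squared length would be at most $2/(\mu g)$. Restrict to graphs with these two properties, and let $Q$ be the block of the Laplacian on the free strata. Then $M^{-1/2}\G M^{-1/2}$ is within $\poly(N)/\sqrt g$ of $Q\oplus0$. We may therefore replace the trace in \eqref{eq:Phi} by $\Tr\phi(Q)+2N\phi(0)$, with an error of the same form.

The matrix $Q$ ranges over the polytope of symmetric matrices with off-diagonal entries $-W_{ij}\le0$, row sums $w_i\ge0$ and diagonal entries at most $a$. The row sum $w_i$ is the total weight from $i$ to the anchors, and it is optimal to put all of it on an anchor nearest to $\theta_i$. It remains to minimize
\[
\varepsilon^2\Psi_\alpha(Q)+\Tr\phi(Q)
\]
over $Q$ and over assignments $\alpha_i\in\{v_j\pm u_j:1\le j\le N\}$, where
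\[
\Psi_\alpha(Q)=\min_\Theta\Bigl\{\sum_i\|\theta_i-v_i\|^2+\sum_iw_i\|\theta_i-\alpha_i\|^2+\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2\Bigr\}.
\]

\paragraph{Step 4: Expansion in $\varepsilon$.}
The quadratic problem defining $\Psi_\alpha$ has matrix $I+Q\succeq I$. Thus the first two derivatives of $\Psi_\alpha$ are bounded by $\poly(N)$ on the polytope. Also $\Tr\phi(Q)\ge c\|Q-aI\|_F^2$ there. For each $\alpha$, the optimal $Q$ therefore satisfies $\|Q-aI\|_F\le\poly(N)\varepsilon^2$, and the optimal value is $\varepsilon^2\Psi_\alpha(aI)+O(\poly(N)\varepsilon^4)$.

We have $\Psi_\alpha(aI)=x\sum_i\|\alpha_i-v_i\|^2$. The $i$th squared norm is $N$ if $\alpha_i=v_i\pm u_i$, and $N+2(1-2x)N$ otherwise. So for small $\varepsilon$, an optimal assignment has the form $\alpha_i=v_i+s_iu_i$ with $s\in\{\pm1\}^N$. At $Q=aI$ the minimizer is then $\theta_i=v_i+xs_iu_i$, and
\[
\|\theta_i-\alpha_i\|^2=(1-x)^2N,\qquad\|\theta_i-\theta_j\|^2=2(1-x)^2N+2x^2s_is_j\ones\{ij\in E\}.
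\]
These are the partial derivatives of $\Psi_\alpha$ in $w_i$ and $W_{ij}$. Put $p_i=Q_{ii}-a$, so that $w_i=a+p_i-\sum_jW_{ij}$. When $\|Q-aI\|_F\le\poly(N)\varepsilon^2$, the objective equals
\[
xN^2\varepsilon^2+\sum_i\Bigl[\varepsilon^2(1-x)^2Np_i+\frac{p_i^2}{2A^2}\Bigr]+\sum_{i<j}\Bigl[2\varepsilon^2x^2s_is_j\ones\{ij\in E\}W_{ij}+\frac{W_{ij}^2}{A^2}\Bigr]
\]
up to $O(\poly(N)\varepsilon^6)$. This expression is minimized by $p_i=-A^2(1-x)^2N\varepsilon^2$, with $W_{ij}=A^2x^2\varepsilon^2$ on the edges cut by $s$ and $W_{ij}=0$ elsewhere. That point lies in the polytope. Altogether,
\begin{align*}
\min\Phi={}&2N\phi(0)+xN^2\varepsilon^2-\tfrac12A^2(1-x)^4N^3\varepsilon^4-A^2x^4\varepsilon^4\,\mathrm{maxcut}\\
&+O\bigl(\poly(N)(\varepsilon^6+g^{-1/2})+K/B\bigr).
\end{align*}
Our choice of parameters makes the error smaller than $A^2x^4\varepsilon^4/10$. An estimate of $\min\Phi$ to the same accuracy then determines the maximum cut.\qed

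\section{Proof of Theorem \ref{thm:spurious}}\label{app:spurious}

Take $\lambda=1$. The function $\psi(t)=(1+t)^2\bigl(\frac1{\mu+t}-\frac1A\bigr)$ satisfies $\psi(a)=0$ and $\psi'(a)<0$. Choose $\ell$ with $\max\{1,3a/4\}<\ell<a$ and $\psi'(\ell)<0$. Put
\[
\beta=\psi(\ell)>0,\qquad x=\frac1{1+\ell}<\frac12,\qquad\nu_0=\frac\beta2(1-\ell^{-2}),\qquad r^2=\beta-\nu\ge\frac\beta2 .
\]
We have $1-x=\ell x$ and $\ell^2r^2\ge\beta(\ell^2+1)/2>\beta$. So we can fix $g\ge3$, independently of $\nu$, such that
\begin{equation}\label{eq:slack}
r^2(1-x)^2(1-1/g)^2>x^2\beta+1/(g\mu).
\end{equation}

Index the strata by pairs $(v,j)$ with $v\in\{1,\dots,g\}^q$ and $j\in\{1,\dots,q\}$. Divide the first $qg$ coordinates into $q$ blocks of length $g$, and set
\[
\theta^*_{(v,j)}=r(e_{v_1},\dots,e_{v_q},0,\dots,0).
\]
Each value is shared by $q$ strata. Put $(v,j)$ and $(v',j)$ in the same \emph{line} if $v$ and $v'$ agree outside position $j$. The lines partition the strata into groups of $g$, and the true parameters within a line are distinct. Let $W^0$ have weight $\ell/g$ on every pair within a line, and no other edges.

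Eliminating $\Theta$ from \eqref{eq:Phi} gives
\[
\widetilde\Phi(W)=\Tr\bigl(YL(I+L)^{-1}Y^T\bigr)+\Tr\phi(L),\qquad L=\G(W),\quad Y=[y_1\cdots y_K].
\]
We first treat ideal data, in which the vectors $y_k-\theta_k^*$ have squared norm $\nu$, are mutually orthogonal, and vanish on the first $qg$ coordinates.

\paragraph{Edges within lines.}
The data in a line form a regular simplex with squared side $2\beta$. For graphs without edges between lines, each line therefore contributes $\phi(0)+\sum_t\chi(t)$. Here $t$ runs over the $g-1$ eigenvalues of its Laplacian on $\ones^\perp$, and $\chi(t)=\beta t/(1+t)+\phi(t)$. Since $\chi'(t)=(\beta-\psi(t))/(1+t)^2$, the point $\ell$ is a strict local minimum of $\chi$. All these eigenvalues equal $\ell$ exactly when $W=W^0$. So $W^0$ is a strict local minimum among such graphs.

\paragraph{Edges between lines.}
At $W^0$, the fit $\theta_k$ is $xy_k$ plus $1-x$ times the mean of the data in its line. For $k=(v,j)$, block $j$ of $\theta_k$ is $r(xe_{v_j}+(1-x)\ones/g)$, and the other blocks equal those of $\theta_k^*$.

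Take $k=(v,j)$ and $k'=(v',j')$ in different lines. If $j=j'$, their fits differ by $r\sqrt2$ in some other block. If $j\ne j'$, they differ by at least $r(1-x)(1-1/g)$ in each of blocks $j$ and $j'$. In both cases
\[
\|\theta_k-\theta_{k'}\|^2\ge2r^2(1-x)^2(1-1/g)^2 .
\]
On the other hand,
\[
\Gamma_{kk'}=2\Bigl(\frac1{g\mu}+\frac{1-1/g}{\mu+\ell}-\frac1A\Bigr)\le2x^2\beta+\frac2{g\mu}.
\]
By \eqref{eq:grad} and \eqref{eq:slack}, the derivative of $\widetilde\Phi$ in every such edge is strictly positive near $W^0$. Hence $W^0$ is a strict local minimum among all graphs.

Its degrees are $\ell(1-1/g)>a/2$, so $\widehat\theta_k=\bar\theta_k$. In coordinate $v_j$ of block $j$, the vector $\theta_k^*$ equals $r$, while $\theta_k$ and $\bar\theta_k$ are at most $2r/3$. Both squared errors are thus at least $\beta/18$.

\paragraph{Gaussian data.}
As $n\to\infty$, the Gram matrix of $Y$ and its first $qg$ rows converge in probability to their ideal values. Thus $\widetilde\Phi$ and its gradient converge uniformly on a small compact neighborhood of $W^0$ in the set of graphs. The minimizer over this neighborhood converges to $W^0$ in probability. With probability tending to one, it is a local minimizer of $\widetilde\Phi$ and has no edges between lines, because those derivatives remain positive. Paired with its optimal $\Theta$, it is a local minimizer of $F$. By continuity, the error bounds hold with $c=\beta/20$.\qed

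\section{Proof of Theorem \ref{thm:global}}\label{app:global}

We compare $\cP$ with a penalty on the number of distinct parameters, and then use a standard model selection argument \cite{BM01}. Constants here are absolute. Let $J(\Theta)$ be the number of distinct columns of $\Theta$, and let $\|\Theta\|_M^2=\sum_km_k\|\theta_k\|^2$. Write $\cR_k(\Theta,\kappa)$ for \eqref{eq:oracle} with $(\Theta,\kappa)$ in place of $(\Theta^*,\lambda)$. The next lemma uses the greedy selection of Mettu and Plaxton \cite{MP03}.

\begin{lemma}\label{lem:net}
For all $\Theta$ and $\kappa>0$, there is $\Theta'$ such that
\[
\|\Theta-\Theta'\|_M^2+\kappa J(\Theta')\le80\sum_km_k\cR_k(\Theta,\kappa).
\]
\end{lemma}

\begin{proof}
Let $B_k(r)=\{j:\|\theta_j-\theta_k\|\le r\}$, and let $r_k$ be the least $r$ with $r^2\sum_{j\in B_k(r)}m_j\ge\kappa$. By Markov's inequality, the optimal $\pi$ gives mass at least $3/4$ to $B_k(2\sqrt{\cR_k(\Theta,\kappa)})$. The Cauchy--Schwarz inequality then gives $r_k^2\le4\cR_k(\Theta,\kappa)$.

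Go through the strata in order of increasing $r_k$. Make $k$ a center unless an earlier center lies within distance $4r_k$. Let $\theta_k'$ be the center nearest to $\theta_k$, so that $\|\Theta-\Theta'\|_M^2\le16\sum_km_kr_k^2$.

The balls $B_i(r_i)$ around the centers $i$ are disjoint. Every $j\in B_i(r_i)$ has $r_j\ge r_i/2$, since otherwise a center earlier than $i$ would lie within $r_i+4r_j<3r_i$ of $\theta_i$. Hence $\kappa J(\Theta')\le4\sum_km_kr_k^2$. Adding the two bounds proves the lemma.
\end{proof}

\paragraph{Bounds on the penalty.}
Given $\Theta'$, choose the graph for which $I-M^{-1}\G/a$ takes $m$-weighted averages over groups of equal columns. Then $\cP=\lambda\phi(0)J(\Theta')\le\lambda J(\Theta')$, because $\mu=a$.

Conversely, let $W$ be optimal for a given $\Theta$. By Lemma~\ref{lem:graph}(i), the matrix $S=I-M^{-1}\G(W)/a$ is stochastic, and the eigenvalues of $M^{-1}\G(W)$ lie in $[0,2a]$. On that interval $\phi(\ell)\ge(1-\ell/a)^2/18$. Therefore
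\[
\cP\ge\frac a2\sum_{k,j}m_kS_{kj}\|\theta_k-\theta_j\|^2+\frac\lambda{18}\sum_{k,j}\frac{m_kS_{kj}^2}{m_j}\ge\frac a{18}\sum_km_k\cR_k(\Theta,\lambda/a).
\]
Any other $W$ gives a larger penalty. By Lemma~\ref{lem:net}, for every $(\Theta,W)$ there is thus $\Theta''$ with
\begin{equation}\label{eq:round}
a\|\Theta-\Theta''\|_M^2+\lambda J(\Theta'')\le C\,\cP(\Theta,W).
\end{equation}

\paragraph{The basic inequality.}
Write $X\Theta$ for the stacked vector $(X_k\theta_k)_k$, so that $\|X\Theta\|\le\|\Theta\|_M$. Let $\varepsilon$ be the stacked noise and $R=\sum_km_k\cR_k$. Note that $R\ge\lambda$. Lemma~\ref{lem:net} gives a deterministic $\Theta'$ with $\|X(\Theta'-\Theta^*)\|^2+\lambda J(\Theta')\le80R$. Let $(\Theta,W)$ be as in the theorem, and put $E=\|X(\Theta-\Theta^*)\|$ and $\cP=\cP(\Theta,W)$. Comparing objective values,
\begin{equation}\label{eq:basic}
E^2+\cP\le CR+2\ip\varepsilon{X(\Theta-\Theta'')}+2\ip\varepsilon{X(\Theta''-\Theta')} .
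\end{equation}
The range of $X$ has dimension at most $Kn$. The vector $X(\Theta''-\Theta')$ lies in a deterministic subspace of dimension at most $nJ(\Theta'')+1$, determined by which columns of $\Theta''$ are equal. There are at most $K^K$ such subspaces.

Put $t=K\log K+\log(2/\delta)$. By $\chi^2$ tail bounds and \eqref{eq:round}, with probability at least $1-\delta$ and simultaneously for all $(\Theta,W)$, the two noise terms in \eqref{eq:basic} sum to at most
\[
Cs\sqrt{Kn+t}\,\sqrt{\cP/a}+Cs\sqrt{nJ(\Theta'')+t}\,\bigl(E+\sqrt\cP+\sqrt R\bigr).
\]
By Young's inequality and $a\ge1$, this is at most
\[
\tfrac12(E^2+\cP)+R+Cs^2\bigl(nJ(\Theta'')+t+Kn/a\bigr).
\]
By \eqref{eq:round}, $Cs^2nJ(\Theta'')\le\cP/2$ once $\lambda/(s^2n)$ exceeds an absolute constant. Substituting in \eqref{eq:basic} gives $E^2\le CR+Cs^2(t+Kn/a)$, as claimed.\qed

\end{document}
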